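# Score-Function Gradient Estimators in Importance-Weighted Variational Inference: Sharp Conditions, Efficiency and Heavy-Tailed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance-weighted variational bounds are optimized with score-function gradient estimators when the samples cannot be reparameterized. Daudel, Tran and Zhang (2026) computed the asymptotic variance of VIMCO estimators with a deterministic baseline, optimized that baseline, and obtained a signal-to-noise ratio (SNR) of order $\sqrt N$ in the number of samples. They require more than eight moments of the weights, and more than twelve for the $\sqrt N$ rate of the IWAE bound. We linearize these estimators under conditions that are necessary for a finite variance. This gives sharp moment conditions for their formulas. It also gives the smallest asymptotic variance among all black-box unbiased estimators, which we attain with an estimator that has zero variance at optimality. For the IWAE bound and weights of tail index $\kappa\in(1,2)\cup(2,4)$, the best SNR in this class is $N^{(|\kappa-2|-1)/2+o(1)}$, so it collapses for $\kappa<3$ whatever the baseline. We then construct an exactly unbiased estimator that draws its $N$ samples from a defensive mixture. For smooth, light-tailed densities it restores the $\sqrt N$ rate when $\kappa>2$ and reaches $N^{1/2-o(1)}$ when $\kappa<2$.

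**Keywords:** VIMCO · Signal-to-noise ratio · Asymptotic efficiency · Heavy-tailed importance weights · Defensive sampling

## 1 Introduction

Variational inference (VI) approximates a posterior density by maximizing a lower bound on the marginal log likelihood over a tractable family. Averaging $N$ importance weights inside the logarithm tightens the bound. This is the principle behind the importance-weighted autoencoder (IWAE) bound of Burda et al. (2016) and its tempered version, the VR-IWAE bound of Daudel et al. (2023).

A tighter bound can be harder to optimize. Rainforth et al. (2018) showed that the signal-to-noise ratio (SNR) of the reparameterized IWAE gradient decays with $N$, and Tucker et al. (2019) proposed a doubly-reparameterized remedy. Without reparameterization, the standard tools are the VIMCO estimators of Mnih and Rezende (2016) and the OVIS estimators of Liévin et al. (2020). The latter paper argued heuristically that weights of finite variance allow a $\sqrt N$ SNR.

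The strongest rigorous results we know for score-function estimators are due to Daudel, Tran and Zhang (2026), hereafter DTZ; Mai et al. (2026) give a recent application. The key theorem of DTZ identifies the asymptotic variance of VIMCO for every deterministic baseline, and a companion theorem proves the $\sqrt N$ rate for the IWAE bound. These theorems need more than eight and more than twelve moments of the weights, respectively, and their authors ask for weaker assumptions. The question matters because the weights have power tails as soon as a Gaussian approximation is narrower than a Gaussian target (Wang et al., 2018; Dhaka et al., 2021). The closest result in this direction is that of Daudel and Roueff (2024), who treat ratios of sample means under second moment conditions. It covers the leading Taylor term of a VIMCO estimator. It does not cover the leave-one-out logarithms, and it gives no variance rates when those moments are infinite.

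We determine when the $\sqrt N$ rate holds, what the best constant is, and how to recover the rate when it fails. Section 2 recalls the results of DTZ. In Section 3.1 we extend VIMCO to sampling densities other than the variational density and linearize it, using no power moment of the weights beyond the first, which always exists.

Section 3.2 draws the consequences. We prove the variance formulas of DTZ under sharp conditions. We then replace optimality among deterministic baselines by optimality among all black-box unbiased estimators. Next, we show that heavy tails cause an SNR collapse that no baseline can prevent, and we remove this collapse by defensive sampling. Section 4 works out two Gaussian examples and Section 5 concludes. The appendices contain the proofs.

## 2 Background

Let $p(x,z)$ be a joint density, with $x$ a fixed observation, and let $q=q_\phi$ be a variational density. Fix $\alpha\in[0,1)$ and put $\beta=1-\alpha$ and $w(z)=p(x,z)/q(z)$. With $z_1,\dots,z_N$ i.i.d. from $q$, the VR-IWAE bound is
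$$
\ell_N^{(\alpha)}=\frac1\beta\,\mathbb E\log\Big(\frac1N\sum_{j=1}^N w(z_j)^\beta\Big).
$$
The IWAE bound is the case $\alpha=0$. For a coordinate $\psi$ of $\phi$, we wish to estimate $\theta_N=\partial_\psi\ell_N^{(\alpha)}$. Write
$$
Y=\frac{w^\beta}{\mathbb E(w^\beta)},\qquad s=\partial_\psi\log q_\phi,\qquad S_{-i}=\sum_{j\ne i}Y_j,\qquad k(y)=\log(1+y)-\frac{\beta y}{1+y},
$$
where a subscript $i$ means evaluation at $z_i$. The score-function identity, with the baseline $\log (S_{-i}/N)$, gives
$$
\beta\theta_N=N\,\mathbb E\big[s_1k(Y_1/S_{-1})\big].\tag{1}
$$
The VIMCO($\alpha$) estimators of DTZ can be written as
$$
\frac1\beta\sum_{i=1}^N s_i\Big[k\Big(\frac{Y_i}{S_{-i}}\Big)-\log\Big(1+\frac{f_{-i}}{S_{-i}}\Big)\Big],\tag{2}
$$
where $f_{-i}$ does not depend on $z_i$ and is measured in units of $\mathbb E(w^\beta)$. Let $g_{N,\eta}$ be this estimator for a constant $f_{-i}=\eta\ge0$. When $\alpha=0$, $g_{N,0}$ is the High-ESS OVIS estimator. The VIMCO-zvAM estimator of DTZ is
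$$
g_N^{\mathrm{zv}}=g_{N,0}-\frac1\beta\,k\Big(\frac1{N-1}\Big)\sum_{i=1}^Ns_i .
$$
It vanishes identically at posterior optimality, that is, when $q=p(\cdot|x)$.

DTZ assume a negative moment of an average of the weights, $\mathbb E|s|^{h'}<\infty$ for some $h'>4$, and $\mathbb E Y^h<\infty$. For $h>8$, their Theorem 3 states that
$$
N\,\mathbb V(g_{N,\eta})\to\beta^{-2}\,\mathbb V\big(\alpha Y[s-\mathbb E(Ys)]-\eta s\big).\tag{3}
$$
For $\alpha=0$ and $h>12$, their Theorem 4 states that
$$
N^3\,\mathbb V(g_{N,0})\to\mathbb V\big(\tfrac12Y^2s-Y\,\mathbb E(Y^2s)\big).\tag{4}
$$
Recall that $\mathrm{SNR}[G]=|\mathbb EG|/\sqrt{\mathbb V(G)}$. Generically, $\theta_N$ is of order $1$ for $\alpha>0$ and of order $1/N$ for $\alpha=0$. Hence (3) and (4) give $\sqrt N$ rates in the two cases.

## 3 Importance-weighted VI without Moment Assumptions

Expectations are taken under $q$ unless a subscript says otherwise, and $\mathbb E[X;E]$ means $\mathbb E[X\mathbf 1_E]$. The following assumptions are in force throughout.

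- **(A1)** $p(x)<\infty$, the densities $q$ and $p(\cdot|x)$ are positive almost everywhere, $\mathbb Es=0$ and $0<\mathbb Es^2<\infty$. The differentiation under the integral leading to (1) is valid.
- **(A2)** $\mathbb E[(\log^-Y)^\delta]<\infty$ for some $\delta>0$.
- **(A3)** $\mathbb E[s^2\log^2(2+Y)]<\infty$.

The assumptions of DTZ imply (A3), and (A2) for every $\delta$. Given (A1), conditions (A2) and (A3) are necessary for $g_{N,0}$ to have finite variance for even one $N\ge3$ (Appendix A.2).

### 3.1 Asymptotics for VIMCO Estimators under a General Sampling Density

Put $H(y)=1-e^{-y}-\beta ye^{-y}\in[0,1]$. Frullani's formula gives, for $y\ge0$ and $R>0$,
$$
\log\Big(1+\frac yR\Big)=\int_0^\infty(1-e^{-ty})e^{-tR}\frac{dt}t,\qquad k\Big(\frac yR\Big)=\int_0^\infty H(ty)e^{-tR}\frac{dt}t.\tag{5}
$$
This is a classical way of turning logarithms of sums into products (see Merhav and Sason, 2020). We use it both to analyze (2) and to generalize it.

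Let $r$ be a density such that $\rho=q/r\le3/2$. Examples are $r=q$ and the defensive mixtures $r=\frac23q+\frac13r_0$ (Hesterberg, 1995; Owen and Zhou, 2000). Define
$$
A_t=\rho s\big[H(tY)-(1-e^{-t\eta})\big],\qquad B_t=1-\rho\,(1-e^{-tY}),\qquad B_\infty=1-\rho .
$$
For $z_1,\dots,z_N$ i.i.d. from $r$, set
$$
g^r_{N,\eta}=\frac1\beta\int_0^\infty\sum_{i=1}^NA_t(z_i)\Big[\prod_{j\ne i}B_t(z_j)-\prod_{j\ne i}B_\infty(z_j)\Big]\frac{dt}t.\tag{6}
$$
By (5), $g^q_{N,\eta}=g_{N,\eta}$. In general, $B_t$ has the same mean under $r$ as $e^{-tY}$ has under $q$, and $|B_t|\le1$. Thus (6) changes the sampling density without incurring the variance of a product of $N$ likelihood ratios. Since $dt/t$ is scale invariant, $g^r_{N,0}$ can be computed with $w^\beta$ in place of $Y$.

Our first result involves the functions
$$
m(R)=\mathbb E[s\,k(Y/R)],\qquad \xi_N=s\big[k(Y/N)-\log(1+\eta/N)\big]+N\big[m(N+Y)-m(N)\big].
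$$
With $K_N=|s|[k(Y/N)+\eta/N]$, it also involves the scales
$$
a_N=\mathbb E[\rho K_N^2],\quad b_N=\mathbb E[\rho\min(1,Y/N)^2],\quad c_N=\mathbb EK_N,\quad v_N=Na_N+N^3b_Nc_N^2 .
$$

**Theorem 1.** *Let $\alpha\in[0,1)$ and $\eta\ge0$. If $r\neq q$, assume that (A2) holds with $\delta>2$. Then $g^r_{N,\eta}$ is square integrable and unbiased for $\theta_N$ for all large $N$, and for all $N\ge2$ if $\delta>2$. As $N\to\infty$,*
$$
\mathbb E_r\Big[\Big(\beta(g^r_{N,\eta}-\theta_N)-\sum_{i=1}^N\big(\rho_i\xi_N(z_i)-\mathbb E\xi_N\big)\Big)^2\Big]=o(v_N).\tag{7}
$$
*Moreover,*
$$
\beta\theta_N=Nm(N)+o(Nc_N),\qquad \beta^2\,\mathbb V_r(g^r_{N,\eta})=N\,\mathbb V_r(\rho\xi_N)+o(v_N)=O(v_N).
$$

Appendix A.1 contains the proof. The first term of $\xi_N$ is the direct effect of a sample, and the second is its effect on the normalization of the other weights. We never expand $k(Y/N)$ in powers of $Y/N$, which is why high moments are not needed.

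### 3.2 Estimating the Gradient at the Best Rate

Set $(\tau,\lambda)=(1,\alpha)$ if $\alpha>0$ and $(\tau,\lambda)=(2,\frac12)$ if $\alpha=0$, so that $k(y)\sim\lambda y^\tau$ at zero. When $Y^\tau s$ is integrable, put
$$
\mu=\mathbb E(Y^\tau s),\qquad \xi=\lambda\,(Y^\tau s-\tau\mu Y).
$$
We take $r=q$ until Section 3.2.4.

#### 3.2.1 Deterministic baselines

**Theorem 2.**

1. *If $\mathbb E[Y^2+Y^2s^2]<\infty$, then (3) holds for all $\alpha\in[0,1)$ and $\eta\ge0$.*
2. *If $\alpha=0$ and $\mathbb E[Y^2+Y^4s^2]<\infty$, then (4) holds.*
3. *If $\mathbb E[Y^\tau|s|]<\infty$, then $\beta N^{\tau-1}\theta_N\to\lambda\mu$.*
4. *If $\alpha>0$ and $\mathbb E[ws^2]<\infty$, then $\mathbb V(g_{N,0})=O\big(N^{-\min(1,\,\alpha/(1-\alpha))}\big)$.*

See Appendix B.1 for the proof. Parts 1 and 2 ask only that the terms in the limiting variances be square integrable. For bounded scores, $h>8$ and $h>12$ become $h=2$ and $h=4$. Part 4 requires only that the score be square integrable under the posterior. It shows that, when $\mu\ne0$, any amount of tempering makes the SNR grow polynomially, and $\alpha\ge1/2$ gives the $\sqrt N$ rate.

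#### 3.2.2 Beyond per-sample baselines

Let $u(z)$ be a finite vector of control functions with first coordinate $s$. We require $\mathbb Eu=0$ and $\mathbb E(uu^\top)$ finite and invertible. Natural choices are $u=s$ and the full score vector.

Let $\mathcal U_N$ be the set of square-integrable, possibly randomized estimators $G(z_1,\dots,z_N)$ such that
$$
\mathbb E_{(1+f)q}\,(G-g_{N,0})=0\quad\text{whenever}\quad\sup|f|<1,\quad\mathbb Ef=0,\quad\mathbb E(fu)=0.\tag{8}
$$
We call these estimators *black-box unbiased*. To see why, multiply the model and every member of the variational family by $1+f$, and renormalize the family. The new VI problem has the same weight and score functions at $\phi$, and $u$ is still centered. Therefore any rule that sees only $(w(z_i),u(z_i))_{i\le N}$ and is unbiased for all such problems satisfies (8).

The class also contains every square-integrable estimator $g_{N,0}-\sum_ic_{-i}^\top u_i$ with $c_{-i}$ integrable and free of $z_i$, even if $c_{-i}$ uses oracle knowledge of the model. In particular, it covers all the baselines of Mnih and Rezende and of DTZ. Put
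$$
V_N^\star=\inf_{G\in\mathcal U_N}\mathbb V(G).
$$

To attain $V_N^\star$, split the sample into two halves. In each half, form $n=\lfloor\sqrt{N/2}\rfloor$ disjoint blocks of size $n$, and proceed as follows.

1. In each block, let $\hat Y_i$ be $w(z_i)^\beta$ divided by its block average, and let $\hat\mu$ be the block average of $(\hat Y_i^\tau-1)s_i$.
2. In each block, regress $\lambda[(\hat Y_i^\tau-1)s_i-\tau\hat\mu\hat Y_i]$ on $u_i$ by minimum-norm least squares, without intercept.
3. Take the coordinatewise median of the $n$ coefficient vectors, and clip its entries to $[-N,N]$.

Let $\hat c_{-i}$ be the vector obtained from the half that does not contain $i$, and define
$$
g_N^{\mathrm{eff}}=g_N^{\mathrm{zv}}-\frac1{\beta N^\tau}\sum_{i=1}^N\hat c_{-i}^\top u_i .
$$
The ingredients are standard: regression on scores (Salimans and Knowles, 2014), sample splitting (Schick, 1986) and the median device (Nemirovsky and Yudin, 1983).

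**Theorem 3.**

1. *Suppose that $\mathbb E[Y^2+Y^{2\tau}s^2]<\infty$. Then $g_N^{\mathrm{eff}}\in\mathcal U_N$ for large $N$, and*
$$
\lim_{N\to\infty}N^{2\tau-1}V_N^\star=\lim_{N\to\infty}N^{2\tau-1}\mathbb V(g_N^{\mathrm{eff}})=\beta^{-2}\min_c\mathbb V(\xi-c^\top u).
$$
*Moreover, $g_N^{\mathrm{eff}}$ vanishes identically at posterior optimality.*
2. *Suppose that $\mathbb E[Y^{2\tau}s^2]=\infty$. Suppose also that either $\mathbb EY^2<\infty$ or $N^2b_Nc_N^2=o(a_N)$, with $\eta=0$. Then*
$$
V_N^\star\sim\mathbb V(g_{N,0})\sim\mathbb V(g_N^{\mathrm{zv}})\sim\beta^{-2}N\,\mathbb E\big[s^2k(Y/N)^2\big],\qquad N^{2\tau-1}V_N^\star\to\infty .
$$

We prove this in Appendix B.2. For weights of finite variance, it follows that $\mathbb E[Y^{2\tau}s^2]<\infty$ is necessary and sufficient for any black-box unbiased estimator to achieve the variance rates of DTZ.

For $\alpha>0$ and $u=s$, the optimal constant is the minimum of (3) over $\eta$. The optimal deterministic baseline of DTZ is then optimal in the whole class. For $\alpha=0$, High-ESS OVIS is strictly suboptimal unless $\mathbb E(\xi u)=0$. For every $\alpha$, the other score coordinates lower the constant whenever they are correlated with the residual.

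#### 3.2.3 Heavy-tailed weights

Take $\alpha=0$. For $\kappa\in(1,2)\cup(2,4)$, consider the following condition.

- **(T$_\kappa$)** For a fixed choice of sign, each of $\mathbb P(Y>y)$, $\mathbb E[s^2;Y>y]$ and $\pm\mathbb E[s;Y>y]$ equals $y^{-\kappa+o(1)}$ as $y\to\infty$. If $\kappa>2$, then $\mu\ne0$.

We also consider estimators that may use full knowledge of the variational family. Call a rule *$q$-local* if:

- its random inputs have a joint law that does not depend on the model;
- they include points $z_1,\dots,z_N$, each with marginal law $q$;
- it accesses the model only through the values $p(x,z_i)$ and, if $Y$ is continuous, through derivatives at these points.

This allows antithetic sampling, randomized quasi-Monte Carlo and reparameterization.

**Theorem 4.** *Let $\alpha=0$, assume (T$_\kappa$), and put $e(\kappa)=(|\kappa-2|-1)/2$.*

1. *We have $V_N^\star=N^{1-\kappa+o(1)}$ and $|\theta_N|=N^{1-\min(\kappa,2)+o(1)}$, and*
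$$
\sup_{G\in\mathcal U_N}\mathrm{SNR}[G]\sim\mathrm{SNR}[g_{N,0}]=N^{e(\kappa)+o(1)}.
$$
2. *There are models $\tilde p_N$ with $p\le\tilde p_N\le2p$, equal to $p$ on $\{Y\le N\}$, with the following property. Every $q$-local rule that is unbiased under both $p$ and $\tilde p_N$ has SNR at most $N^{e(\kappa)+o(1)}$ under one of them.*

Appendix B.3 gives the proof. Finite variance of the weights is therefore not enough for the rate predicted by Liévin et al. (2020). The best SNR tends to zero for $2<\kappa<3$. As $\kappa\to2$, its exponent approaches the value $-1/2$ that DTZ found for the original VIMCO estimators.

#### 3.2.4 Defensive sampling

Theorem 4 shows that a remedy must change the law of the samples. Ruiz et al. (2016) used overdispersed proposals for the single-sample bound. Formula (6) makes this possible for the $N$-sample bound, without changing the objective. We work under the following assumption, which does not compare the tails of $q$ with those of the posterior.

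- **(A4)** The latent space is $\mathbb R^d$ with Lebesgue measure. The functions $\log q$ and $\log p(\cdot|x)$ are $C^1$. Their gradients and $s$ grow at most polynomially. For some $\zeta>0$, $q(z)+p(z|x)\le Ce^{-|z|^\zeta}$.

This implies (A3), and (A2) for every $\delta$. Take $r=\frac23q+\frac13r_0$, where $1/r_0$ grows at most polynomially, as it does for any Student density. Define
$$
g_N^{\mathrm{def}}=g^r_{N,0}-\mathring g^r_{N},
$$
where $\mathring g^r_N$ is $g^r_{N,0}$ evaluated on the same sample with every $Y_i$ replaced by $1$. For $r=q$, this construction returns $g_N^{\mathrm{zv}}$. It uses exactly $N$ evaluations of the model and none of its derivatives.

**Theorem 5.** *Assume (A4). For every $N\ge2$, $g_N^{\mathrm{def}}$ is unbiased for $\theta_N$ and vanishes identically at posterior optimality. Furthermore:*

1. *If $\alpha>0$, then $\mathbb V_r(g_N^{\mathrm{def}})=O(N^{-1})$.*
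2. *If $\alpha=0$ and $\mathbb EY^h<\infty$ for some $h>2$, then $\mathbb V_r(g_N^{\mathrm{def}})=O(N^{-3})$.*
3. *If $\alpha=0$, let $\Gamma_N=\log p(x)-\ell_N^{(0)}$ be the variational gap. With no further condition on the weights, there is a constant $C$ such that, for large $N$,*
$$
\mathbb V_r(g_N^{\mathrm{def}})\le(\log N)^C\,\Gamma_N^2/N .
$$

*In cases 1 and 2, the SNR is at least of order $\sqrt N$ if $\mu\neq0$. If $\alpha=0$ and (T$_\kappa$) holds, the SNR is at least $N^{1/2-o(1)}$.*

The proof is in Appendix B.4. Since $\theta_N=-\partial_\psi\Gamma_N$, part 3 says that the SNR is at least $\sqrt N\,|\partial_\psi\log\Gamma_N|$, up to logarithmic factors.

#### 3.2.5 Discussion

These results distinguish two causes of SNR collapse. The one found by DTZ is a poor baseline, and a better baseline removes it. The other is that samples from $q$ rarely visit the region $\{Y\gtrsim N\}$, and no baseline removes that. Tempering addresses the second cause by changing the objective (Theorem 2), whereas defensive sampling keeps the objective (Theorem 5).

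Our rates are asymptotic for a fixed model, and their constants may be large in high dimension. For $r\ne q$, we treat the one-dimensional integral in (6) as exact. Its integrand costs $O(N)$ arithmetic operations per node and needs no further evaluation of the model.

## 4 Gaussian Examples

Both examples are analytical. We take $\alpha=0$ and $p(z|x)=\mathcal N(z;0,1)$.

### 4.1 Location family

Let $q=\mathcal N(\phi,1)$, as in DTZ, and take $u=s=z-\phi$. Then $Y=e^{-\phi s-\phi^2/2}$, and
$$
\mathbb E(Ys)=-\phi,\qquad\mu=-2\phi e^{\phi^2},\qquad\mathbb E(Y^2s^2)=(1+4\phi^2)e^{\phi^2}.
$$
It follows that $\mathbb E(\xi s)=e^{\phi^2}/2$. The limits of $N^3$ times the variance are $\mathbb V(\xi)$ for High-ESS OVIS and $\mathbb V(\xi-s/2)$ for VIMCO-zvAM. They exceed the limit for $g_N^{\mathrm{eff}}$ by $e^{2\phi^2}/4$ and $(e^{\phi^2}-1)^2/4$, respectively. Neither estimator is efficient when $\phi\ne0$.

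### 4.2 Scale family

Let $q=\mathcal N(0,\sigma^2)$ with $\sigma<1$, and let $\psi=\log\sigma$. Writing $z=\sigma\varepsilon$, we have $s=\varepsilon^2-1$ and $Y=\sigma e^{\varepsilon^2/(2\kappa)}$, where $\kappa=1/(1-\sigma^2)$. Gaussian tail estimates give the three tail conditions in (T$_\kappa$). If $\kappa>2$, then $\mu>0$ because $Y^2$ and $s$ both increase with $\varepsilon^2$. Assumption (A4) holds, so Theorems 2 to 5 give the following SNR rates.

| $\sigma^2$ | $\kappa$ | Covered by DTZ | Best in $\mathcal U_N$ | $g_N^{\mathrm{def}}$ (lower bound) |
|---|---|---|---|---|
| $(11/12,1)$ | $(12,\infty)$ | yes | $\sqrt N$ | $\sqrt N$ |
| $(3/4,11/12]$ | $(4,12]$ | no | $\sqrt N$ | $\sqrt N$ |
| $(1/2,3/4)$ | $(2,4)$ | no | $N^{(\kappa-3)/2+o(1)}$ | $\sqrt N$ |
| $(0,1/2)$ | $(1,2)$ | no | $N^{(1-\kappa)/2+o(1)}$ | $N^{1/2-o(1)}$ |

At $\sigma^2=0.6$, for instance, every VIMCO estimator has SNR at most $N^{-1/4+o(1)}$, while the defensive estimator achieves the $\sqrt N$ rate.

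## 5 Conclusion

A single linearization gives sharp conditions for the variance formulas of DTZ, the optimal constant among black-box unbiased estimators, and the exact SNR exponent under heavy tails. It also yields an unbiased estimator that escapes the heavy-tail lower bound. Open questions include an adaptive choice of $r_0$, the removal of the logarithms in Theorem 5, and the empirical behavior of the new estimators at moderate $N$.

## Appendix A. Deferred proofs for Section 3.1

Throughout, $C$ and $c$ denote positive constants that do not depend on $N$. Lemmas 1 and 2 are in Appendix C.

### A.1 Proof of Theorem 1

Let $\|\cdot\|$ be the $L^2$ norm under sampling from $r$. Note that $\mathbb E_r(\rho f)=\mathbb Ef$. By Lemma 1, $K_N\ge N^{-2}|s|k(Y)$, so $a_N\ge cN^{-4}$ and $c_N\ge cN^{-2}$. Exponentially small terms can therefore be discarded. Put
$$
L(t)=\mathbb Ee^{-tY}=\mathbb E_rB_t,\qquad \bar a_t=\mathbb E_rA_t=\mathbb E[sH(tY)],\qquad D_t=1-B_t .
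$$

**Step 1: elementary bounds.** Let $\gamma=(1-L(1))/4\in(0,1/4)$. By concavity and monotonicity, $1-L(t)\ge4\gamma\min(t,1)$. With $U=1-e^{-tY}\in[0,1]$ and $\rho\le3/2$,
$$
\|B_t\|^2=1-2\mathbb EU+\mathbb E(\rho U^2)\le1-\tfrac12\mathbb EU .
$$
Also $U\le(1+Nt)\min(1,Y/N)$. Hence
$$
|B_t|\le1,\qquad L(t)\le\|B_t\|\le e^{-\gamma\min(t,1)},\qquad\|D_t\|\le(1+Nt)\sqrt{b_N}.\tag{9}
$$
The bounds on $B_t$ also hold for $t=\infty$. Next, $|A_t|\le\rho|s|$, and (5) and Lemma 1 give
$$
\bar A:=\int_0^1|A_t|\,e^{-\gamma Nt/4}\frac{dt}t\le C\rho K_N,\qquad\|\bar A\|^2\le Ca_N,\qquad\mathbb E_r\bar A\le Cc_N.\tag{10}
$$
In the same way, $\int_0^1|A_t|\,dt/t\le e\rho K_1$, which is in $L^2$ by (A3).

For $t\ge1$, (A2) gives
$$
L(t)\le e^{-\sqrt t}+\mathbb P(Y\le t^{-1/2})\le C(1+\log t)^{-\delta}.
$$
Thus $\int_1^\infty L^{n}\,dt/t$ is finite for real $n>1/\delta$. It decays exponentially in $n$, because $L(t)\le L(1)<1$ on this range. Together with (9) and (10), this shows that for large $N$,
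$$
\int_0^\infty\mathbb E_r|A_t|\,L(t)^{N-2}\frac{dt}t\le Cc_N.\tag{11}
$$

**Step 2: truncation and unbiasedness.** Let
$$
T=\int_0^1\sum_iA_t(z_i)\prod_{j\ne i}B_t(z_j)\frac{dt}t ,
$$
which is in $L^2$ by Step 1. By independence and Minkowski's inequality,
$$
\|\beta g^r_{N,\eta}-T\|\le CNe^{-\gamma(N-1)}+CN\int_1^\infty\Big\|\prod_{j\ge2}B_t(z_j)-\prod_{j\ge2}B_\infty(z_j)\Big\|\frac{dt}t .
$$
If $r=q$, the last norm is at most $L(t)^{(N-1)/2}$. Otherwise, telescoping bounds it by
$$
Ne^{-\gamma(N-2)}\|\rho e^{-tY}\|\le CNe^{-\gamma N}L(t)^{1/2},
$$
which is integrable against $dt/t$ on $[1,\infty)$ because $\delta>2$. In both cases, $\|\beta g^r_{N,\eta}-T\|$ is finite in the stated range of $N$ and is exponentially small.

The same bounds justify Fubini's theorem. Since $\mathbb E_rB_\infty=0$, the mean of $\beta g^r_{N,\eta}$ is $N\int_0^\infty\bar a_tL^{N-1}dt/t$. This depends on neither $r$ nor $\eta$. Taking $r=q$ and $\eta=0$ and using (1), we get
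$$
\beta\,\mathbb E_rg^r_{N,\eta}=N\int_0^\infty\bar a_tL(t)^{N-1}\frac{dt}t=\beta\theta_N.\tag{12}
$$

**Step 3: the nonlinear part of $T$.** Put
$$
P_t=\prod_{j\ge3}B_t(z_j),\qquad Q_t=\sum_{i\ge3}A_t(z_i)\prod_{j\ge3,\,j\ne i}B_t(z_j).
$$
Up to $L^2$ terms that are free of $z_1$ or free of $z_2$, $T$ equals $X_3-X_1-X_2$, where
$$
X_1=\int_0^1A_t(z_1)D_t(z_2)P_t\frac{dt}t,\qquad X_3=\int_0^1D_t(z_1)D_t(z_2)Q_t\frac{dt}t,
$$
and $X_2$ is $X_1$ with $z_1$ and $z_2$ exchanged. We will use $(1+Nt)^2e^{-\gamma(N-4)t}\le Ce^{-\gamma Nt/4}$ for $t\le1$.

Conditionally on $z_1$, Minkowski's inequality and (9) bound the $L^2$ norm of $X_1$ by $C\sqrt{b_N}\,\bar A(z_1)$. Hence $\|X_1\|^2=\|X_2\|^2\le Ca_Nb_N$.

For $t,t'\le1$, let $\Lambda=\mathbb E_r(B_tB_{t'})$, so that $|\Lambda|\le e^{-\gamma(t+t')}$. Then
$$
\mathbb E_r(Q_tQ_{t'})=(N-2)\,\mathbb E_r(A_tA_{t'})\Lambda^{N-3}+(N-2)(N-3)\,\mathbb E_r(A_tB_{t'})\,\mathbb E_r(A_{t'}B_t)\Lambda^{N-4}.
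$$
To obtain $\|X_3\|^2$, multiply by $[\mathbb E_r(D_tD_{t'})]^2\le(1+Nt)^2(1+Nt')^2b_N^2$ and integrate against $dt\,dt'/(tt')$. Using $|B_t|\le1$ and (10),
$$
\|X_3\|^2\le Cb_N^2\big(N\|\bar A\|^2+N^2(\mathbb E_r\bar A)^2\big)\le Cb_N^2(Na_N+N^2c_N^2).
$$
Let $\hat T$ be the linear projection of $T$ defined in Lemma 2, and put $\epsilon_N=Nb_N$. That lemma gives
$$
\|T-\hat T\|^2\le CN^2\big(a_Nb_N+Na_Nb_N^2+N^2b_N^2c_N^2\big)\le C(\epsilon_N+\epsilon_N^2)\,v_N .
$$
Finally, $\epsilon_N\le\frac32\mathbb E\min(N,Y^2/N)\to0$ by dominated convergence, because $\min(N,Y^2/N)\le Y$.

**Step 4: the linear part of $T$.** Up to an additive constant, $\mathbb E_r(T|z_1)$ is the function
$$
\int_0^1\big[A_tL(t)^{N-1}-(N-1)\bar a_tD_tL(t)^{N-2}\big]\frac{dt}t\tag{13}
$$
evaluated at $z_1$. On the other hand, (5) gives
$$
\rho\xi_N=\int_0^\infty\big[A_t-N\bar a_tD_t\big]e^{-Nt}\frac{dt}t .\tag{14}
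$$
The part of (14) with $t>1$ is exponentially small in $L^2$. To compare the remaining parts, set
$$
\omega_N=\sup_{0<t\le1}e^{\gamma Nt/2}\Big(\big|L(t)^{N-1}-e^{-Nt}\big|+\big|\tfrac{N-1}NL(t)^{N-2}-e^{-Nt}\big|\Big).
$$
Since $\mathbb EY=1$, we have $L(t)=1-t+o(t)$. So for each fixed $M$, the supremum over $Nt\le M$ tends to zero. By (9), the supremum over $Nt>M$ is at most $Ce^{-\gamma M/2}$. Thus $\omega_N\to0$.

By (9) and (10), the $L^2$ distance between (13) and (14) is at most $C\omega_N(\sqrt{a_N}+Nc_N\sqrt{b_N})$, plus an exponentially small term. This is $o(\sqrt{v_N/N})$. Summing over the $N$ independent samples and using Steps 2 and 3 proves (7). The same comparison in (12) gives $\beta\theta_N=Nm(N)+o(Nc_N)$.

By Lemma 1, $k(Y/(N+y))$ lies between $(1+y/N)^{-2}k(Y/N)$ and $k(Y/N)$. Therefore
$$
|m(N+y)-m(N)|\le2c_N\min(1,y/N).\tag{15}
$$
It follows that $N\|\rho\xi_N\|^2\le Cv_N$. The variance statement now follows from (7). ∎

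### A.2 Necessity of (A2) and (A3)

Suppose that $g_{N,0}\in L^2$ for some $N\ge3$. Fix $z_2,\dots,z_N$ such that the section in $z_1$ is in $L^2$. The summands $i\ge2$ of (2) are bounded functions of $z_1$. Hence $s\,k(Y/R)\in L^2$ for some $R>0$, which gives (A3).

Next, fix $z_1$ such that $s_1\ne0$ and the section in the other variables is in $L^2$. The summands $i\geq2$ are bounded by $|s_i|k(Y_i/Y_1)$, which is in $L^2$ by (A3). So $k(Y_1/S_{-1})\in L^2$, and hence $\log^-S_{-1}\in L^2$. For $y>0$, this yields
$$
\mathbb P(Y\le e^{-y}/N)^{N-1}\le\mathbb P(S_{-1}\le e^{-y})\le Cy^{-2}.
$$
Thus (A2) holds for $\delta<2/(N-1)$. ∎

## Appendix B. Deferred proofs for Section 3.2

### B.1 Proof of Theorem 2

Suppose first that $\mathbb E[Y^\tau|s|]<\infty$ and $\eta=0$. By Lemma 1 and dominated convergence, $c_N=O(N^{-\tau})$ and $N^\tau m(N)\to\lambda\mu$. Theorem 1 then gives part 3. In the same way, as $R\to\infty$,
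$$
R^{\tau+1}m'(R)=-\mathbb E\big[sYR^{\tau-1}k'(Y/R)\big]\to-\tau\lambda\mu ,
$$
and the left side is bounded in absolute value by $\mathbb E[Y^\tau|s|]$. Hence $N^{\tau+1}[m(N+y)-m(N)]$ converges to $-\tau\lambda\mu y$ and is bounded in absolute value by $Cy$.

If $\mathbb E[Y^2+Y^{2\tau}s^2]<\infty$, dominated convergence and the bounds $a_N=O(N^{-2\tau})$ and $b_N=O(N^{-2})$ give
$$
N^\tau\xi_N\to\xi\ \text{ in }L^2,\qquad v_N=O(N^{1-2\tau}).\tag{16}
$$
With Theorem 1, this proves part 2.

For part 1, apply the same argument with $(\tau,\lambda)=(1,\alpha)$, which Lemma 1 permits even when $\alpha=0$. A baseline $\eta$ adds $-\eta s$ to the limit of $N\xi_N$ and leaves $v_N=O(N^{-1})$.

For part 4, put $h=\min(2,1/\beta)$, so that $Y^h\le C(1+w)$. Both $k(y)^2$ and $\min(1,y)^2$ are at most $y^h$. Therefore $a_N+b_N=O(N^{-h})$. Also $c_N\le\mathbb E[Y|s|]/N=O(N^{-1})$. Hence $v_N=O(N^{1-h})$, and $h-1=\min(1,\alpha/\beta)$. ∎

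### B.2 Proof of Theorem 3

**A lower bound.** We use a tangent-space argument in the style of Koshevnik and Levit (1976). Let $\mathcal H\subset L^2(q)$ be the span of $1$ and the coordinates of $u$. Let $G\in\mathcal U_N$ and let $f\in\mathcal H^\perp$ be bounded. By (8), the polynomial
$$
\epsilon\mapsto\mathbb E\Big[(G-g_{N,0})\prod_i(1+\epsilon f(z_i))\Big]
$$
vanishes near zero. Its linear coefficient gives
$$
\mathbb E\Big[(G-g_{N,0})\sum_if(z_i)\Big]=0.\tag{17}
$$

Bounded elements are dense in $\mathcal H^\perp$. Indeed, the projection $\Pi$ onto the finite-dimensional space $\mathcal H$ maps the bounded functions onto $\mathcal H$. It therefore has a linear right inverse $\Pi^-$ whose values are bounded functions. If bounded $f_n$ converge to $f\in\mathcal H^\perp$, then so do $f_n-\Pi^-\Pi f_n\in\mathcal H^\perp$. Thus (17) holds for all $f\in\mathcal H^\perp$.

Take $f=\xi_N-\Pi\xi_N$, with $\eta=0$. Then (7), (17) and the Cauchy–Schwarz inequality give, uniformly in $G$,
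$$
\beta\sqrt{\mathbb V(G)}\ge\sqrt N\,\|\xi_N-\Pi\xi_N\|-o(\sqrt{v_N}).\tag{18}
$$

**Part 1.** By (16) and (18),
$$
\liminf_N\beta^2N^{2\tau-1}V_N^\star\ge\|\xi-\Pi\xi\|^2=\mathbb V(\xi-c_\star^\top u),\qquad c_\star=\mathbb E(uu^\top)^{-1}\mathbb E(u\xi).
$$
The vector $\hat c_{-i}$ is bounded and free of $z_i$, so $g_N^{\mathrm{eff}}\in\mathcal U_N$. If $Y\equiv1$, all regression responses vanish and $g_N^{\mathrm{eff}}=g_N^{\mathrm{zv}}=0$.

The variables $uY^\tau s$, $uY$ and $uu^\top$ are integrable. By the law of large numbers, each block coefficient converges in probability to $\bar c=c_\star-\lambda(1,0,\dots,0)^\top$. Fix $\epsilon>0$. For large $N$, a given coordinate errs by more than $\epsilon$ in a given block with probability at most $1/4$. By Hoeffding's inequality, its median does so with probability at most $e^{-n/8}$. Because of the clipping, $\mathbb E|\hat c_{-i}-\bar c|^2\le C\epsilon^2+CN^2e^{-n/8}$. Hence $\hat c_{-i}\to\bar c$ in $L^2$.

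Conditioning on the other half shows that the sum of $(\hat c_{-i}-\bar c)^\top u_i$ over either half has second moment $o(N)$. Since $N^\tau k(1/(N-1))\to\lambda$, (7) and (16) give
$$
\beta(g_N^{\mathrm{eff}}-\theta_N)=N^{-\tau}\sum_i\big(\xi(z_i)-\mathbb E\xi-c_\star^\top u_i\big)+o_{L^2}(N^{1/2-\tau}).
$$
This matches the lower bound.

**Part 2.** Fatou's lemma gives $N^{2\tau}a_N\to\infty$. The functions $f_N=a_N^{-1/2}s\,k(Y/N)$ have unit norm. They tend to zero pointwise, since $k(y)\le y^\tau$. Hence $f_N$ and $|f_N|$ tend to zero weakly in $L^2$. It follows that $\Pi f_N\to0$ and $c_N=o(\sqrt{a_N})$.

If $\mathbb EY^2<\infty$, then $N^2b_N=O(1)$. So $N^2b_Nc_N^2=o(a_N)$ under either hypothesis. Thus $v_N\sim Na_N$, and (15) gives $\|a_N^{-1/2}\xi_N-f_N\|\to0$.

Theorem 1 now yields $\beta^2\mathbb V(g_{N,0})\sim Na_N$, and (18) yields $\beta^2V_N^\star\ge(1-o(1))Na_N$. Finally, $g_N^{\mathrm{zv}}-g_{N,0}$ has variance $O(N^{1-2\tau})=o(Na_N)$. ∎

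### B.3 Proof of Theorem 4

Replacing $\psi$ by $-\psi$ if necessary, we may take the sign in (T$_\kappa$) to be positive. Put $\bar\kappa=\min(\kappa,2)$ and $\eta=0$.

**Part 1.** By (T$_\kappa$), $\mathbb E[(1+s^2)Y^h]<\infty$ for $0<h<\kappa$, and $\mathbb E[Y^4s^2]=\infty$. Lemma 1 and the bound $a_N\ge k(1)^2\,\mathbb E[s^2;Y>N]$ give
$$
a_N=N^{-\kappa+o(1)},\qquad b_N+c_N+\mathbb Ek(Y/N)\le N^{-\bar\kappa+o(1)}.\tag{19}
$$
Since $2-3\bar\kappa<-\kappa$ for $1<\kappa<4$, we have $N^2b_Nc_N^2=o(a_N)$. Theorem 3 gives $V_N^\star\sim\mathbb V(g_{N,0})=N^{1-\kappa+o(1)}$.

If $\kappa>2$, Theorem 2 gives $N\theta_N\to\mu/2\neq0$. If $\kappa<2$, then $|\theta_N|\le CNc_N\le N^{1-\kappa+o(1)}$. For the converse bound, note that $H'(y)=ye^{-y}$, so
$$
\bar a_t=t^2\int_0^\infty ye^{-ty}\,\mathbb E[s;Y>y]\,dy .
$$
Fix $\epsilon\in(0,2-\kappa)$. The integrand is positive beyond a fixed $y_0$, and the range $y\le y_0$ contributes $O(t^2)$. For small $t$, the range $[1/t,2/t]$ contributes at least $ct^{\kappa+\epsilon}$. Hence $\bar a_t\ge ct^{\kappa+\epsilon}$ on some interval $(0,t_1]$.

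In (12), the range $t>t_1$ is exponentially small, and $L(t)\ge e^{-t}$ by Jensen's inequality. Integrating over $t\le1/N$ gives $\theta_N\ge cN^{1-\kappa-\epsilon}$. The SNR exponent is therefore $1-\bar\kappa-(1-\kappa)/2=e(\kappa)$.

**Part 2.** We use a two-point argument in the spirit of Chapman and Robbins (1951). Let $\chi$ be smooth and nondecreasing, equal to $1$ on $[0,1]$ and to $2$ on $[2,\infty)$. Set $\tilde p_N=p\,\chi(Y/N)$ and $\tilde Y=Y\chi(Y/N)$. Tildes denote quantities formed from $\tilde Y$. Formula (1) is invariant under rescaling of the weights, so
$$
\tilde\theta_N-\theta_N=N\,\mathbb E\big[s_1\{k(\tilde Y_1/\tilde S_{-1})-k(Y_1/\tilde S_{-1})\}\big]+N\int_0^\infty\bar a_t\big(\tilde L^{N-1}-L^{N-1}\big)\frac{dt}t .
$$
We have $0\le L-\tilde L\le\mathbb P(Y>N)$. By (11) and (19), the second term is at most $N^{2-\kappa-\bar\kappa+o(1)}$ in absolute value.

For the first term, condition on $\tilde S_{-1}=R$ and put $F(y)=k(y\chi(y/N)/R)-k(y/R)$. This function vanishes on $[0,N]$. It is nondecreasing because $yk'(y)$ is. For large $N$, therefore,
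$$
\mathbb E[sF(Y)]=\int_N^\infty F'(y)\,\mathbb E[s;Y>y]\,dy\ge F(2N)\inf_{N\le y\le2N}\mathbb E[s;Y>y]\ge0 .
$$
By Markov's inequality, $R\le4N$ with probability at least $1/2$. On that event, $F(2N)\ge k(1)-k(1/2)>0$. Since $\bar\kappa>1$, we conclude that $\tilde\theta_N-\theta_N\ge N^{1-\kappa-o(1)}$.

Now run the rule on both models with the same random inputs, and call the outputs $G$ and $\tilde G$. They agree outside an event of probability $\pi\le N\,\mathbb P(Y\ge N)=N^{1-\kappa+o(1)}$. By the Cauchy–Schwarz inequality,
$$
\mathbb V(\tilde G-G)\ge(\pi^{-1}-1)(\tilde\theta_N-\theta_N)^2\ge N^{1-\kappa-o(1)}.
$$
So one of the two outputs has variance at least $N^{1-\kappa-o(1)}$. By Lemma 1 and (11), both $|\theta_N|$ and $|\tilde\theta_N|$ are at most
$$
N\,\mathbb E[|s_1|k(2Y_1/S_{-1})]\le CNc_N\le N^{1-\bar\kappa+o(1)}.
$$
The claim follows. ∎

### B.4 Proof of Theorem 5

Applied with $Y\equiv1$, Theorem 1 shows that $\mathring g_N^r$ has mean zero and variance $O(N^{1-2\tau})$. So $g_N^{\mathrm{def}}$ is unbiased, and its variance is $O(v_N+N^{1-2\tau})$. It vanishes at posterior optimality by construction.

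**A bound on $v_N$.** The function $qY$ is proportional to $q^\alpha p(\cdot|x)^\beta$, so $qY\le Ce^{-|z|^\zeta}$. Therefore
$$
b_N\le N^{-2}\int (qY)^2/r=O(N^{-2}).
$$
Put $F_N=q\,k(Y/N)$ and $J_N=\int F_N=\mathbb Ek(Y/N)$. By Lemma 1,
$$
|\nabla\log F_N|\le|\nabla\log q|+2|\nabla\log Y| .
$$
On the unit ball around $z$, this is bounded by some $M(z)\ge1$ that grows polynomially and does not depend on $N$. Thus $F_N\ge F_N(z)/e$ on the ball of radius $1/M(z)$ around $z$. Integrating over that ball gives $F_N(z)\le CM(z)^dJ_N$.

For a large enough fixed $j$, put $I_N=\mathbb E[(1+|z|)^jk(Y/N)]\ge J_N$. Then
$$
a_N=\int F_N^2s^2/r\le CJ_NI_N,\qquad c_N\le CI_N,\qquad\text{and so}\quad v_N\le CNI_N^2.\tag{20}
$$

**Parts 1 and 2.** We have $I_N\le N^{-\tau}\mathbb E[(1+|z|)^jY^\tau]$. For $\alpha>0$, this expectation is finite by the bound on $qY$. For $\alpha=0$, it is finite by Hölder's inequality, since $h>2$ and $q$ has moments of all orders. So (20) gives the variance bounds, and part 3 of Theorem 2 gives the SNR bounds.

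**Part 3.** Split $I_N$ at $|z|=(2\log N)^{1/\zeta}$. Since $F_N\le p(\cdot|x)/N$, the outer part is $O(N^{-2})$. Lemma 1 gives $J_N\ge cN^{-2}$. Hence $I_N\le C(\log N)^{j/\zeta}J_N$, and
$$
\mathbb V_r(g_N^{\mathrm{def}})\le C(\log N)^{2j/\zeta}NJ_N^2.\tag{21}
$$
Under (T$_\kappa$), (19), (21) and the size of $\theta_N$ in Theorem 4 give an SNR of at least $N^{1/2-o(1)}$.

It remains to show that $\Gamma_N\ge cNJ_N$. We may assume $Y\not\equiv1$, since the variance is zero otherwise. Put $X=(Y-1)/N$. By Frullani's formula, convexity of the $N$th power, and $\mathbb EX=0$,
$$
\Gamma_N=\int_0^\infty\big(L^N-e^{-Nt}\big)\frac{dt}t\ge N\int_0^\infty e^{-(N-1)t}\big(L-e^{-t}\big)\frac{dt}t=N\,\mathbb E[X-\log(1+X)].
$$
The function $y-\log(1+y)$ is nonnegative for $y>-1$, and it is at least $k(y)$ for $y\ge0$. Choose $y_1>1$ with $\mathbb P(Y\ge y_1)>0$. On that event, $X\ge cY/N$, so $k(X)\ge c\,k(Y/N)$ by Lemma 1. Since $k$ is increasing,
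$$
\Gamma_N\ge cN\,\mathbb E[k(Y/N);Y\ge y_1]\ge cN\,\mathbb P(Y\ge y_1)\,J_N .
$$
Combining this with (21) completes the proof. ∎

## Appendix C. Technical results

**Lemma 1.** *The functions $k(y)$ and $yk'(y)$ are positive and increasing on $(0,\infty)$, and $yk'(y)\le2k(y)$. Hence $k(by)\le b^2k(y)$ for $b\ge1$. Let $(\tau,\lambda)=(1,\alpha)$, or let $\alpha=0$ and $(\tau,\lambda)=(2,\frac12)$. Then*
$$
k'(y)\le y^{\tau-1},\qquad k(y)\le y^h\quad\text{for all }h\in[\tfrac12,\tau],
$$
*and, as $y\to0$, $k(y)/y^\tau\to\lambda$ and $k'(y)/y^{\tau-1}\to\tau\lambda$.*

*Proof.* We have $k(0)=0$ and $k'(y)=(\alpha+y)/(1+y)^2$. This gives the limits, the bound on $k'$, and $k(y)\le y^\tau$. Also $k(y)\le\log(1+y)\le\sqrt y$, which gives the intermediate powers. With $W=y/(1+y)$, we have $yk'(y)=\alpha W+\beta W^2$, which is increasing, and
$$
y\,(yk')'=(\alpha+2\beta W)W(1-W)\le2yk' .
$$
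Dividing by $y$ and integrating gives $yk'\le2k$. ∎

The next lemma is a standard consequence of the Hoeffding decomposition (Hoeffding, 1948; Efron and Stein, 1981; van Zwet, 1984).

**Lemma 2.** *Let $T\in L^2$ be a symmetric function of i.i.d. variables $z_1,\dots,z_N$, and let $\hat T=\mathbb ET+\sum_i[\mathbb E(T|z_i)-\mathbb ET]$. If $T_1,T_2\in L^2$ are free of $z_1$ and of $z_2$, respectively, then*
$$
\|T-\hat T\|^2\le\binom N2\|T-T_1-T_2\|^2 .
$$

*Proof.* Let $\mathbb E_i$ integrate out $z_i$, and put $\Delta_i=\mathrm{Id}-\mathbb E_i$. These are commuting orthogonal projections. The components $T_I=\prod_{i\in I}\Delta_i\prod_{i\notin I}\mathbb E_i\,T$, for $I\subseteq\{1,\dots,N\}$, are orthogonal. By symmetry,
$$
\|T-\hat T\|^2=\sum_{|I|\ge2}\|T_I\|^2\le\sum_{i<j}\|\Delta_i\Delta_jT\|^2=\binom N2\|\Delta_1\Delta_2T\|^2 .
$$
The projection $\Delta_1\Delta_2$ annihilates $T_1$ and $T_2$. ∎
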